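\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbf{F}_2}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Best Possible Accuracy of Label-Free Closed Form Expressions for Capacities of Discrete Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closed form bounds on channel capacity are assembled from the channel matrix by entrywise functions, sums, maxima, inverses and singular values. This paper asks how accurate any such expression can be. We allow arbitrary entrywise functions and arbitrary basis-independent matrix operations, the latter nested $d$ deep, but no use of the labels of the symbols. For invertible positive $n\times n$ channel matrices with $n$ large, we show that the least worst-case error is (1) $\Theta((\log n)/d)$ for $d$ up to a constant times $\log n/\log\log n$, a rate attained by unrolling the Blahut--Arimoto iteration, (2) $\epsilon^{\Theta(d)}\log n$ when all diagonal entries and singular values are at least $1-\epsilon\ge 3/4$, for $d$ from $3$ up to a constant times $\log\log n/\log(1/\epsilon)$, and (3) $\Omega(d^{-2})$ for $d$ up to a constant times $n^{1/60}$. In particular, no such expression of fixed depth is within a constant number of bits of the capacity of every channel.
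\end{abstract}

\begin{IEEEkeywords}
Channel Capacity, Closed Form Expression, Blahut--Arimoto Algorithm, Lower Bounds.
\end{IEEEkeywords}

\section{Introduction}
The capacity of a discrete memoryless channel is the value of a convex program, and the Blahut--Arimoto iteration \cite{blahut}, \cite{arimoto} computes it to any accuracy. Formulas are harder to come by. Shannon \cite{shannon} and Muroga \cite{muroga} solved the optimality equations for an invertible channel matrix. Their answer is the capacity whenever the input distribution that it produces is nonnegative. Nguyen and Nguyen \cite{nguyen} showed that, for an invertible positive matrix, this expression is always an upper bound. They gave conditions on the Gershgorin ratio and the smallest singular value under which it is exact, and compared it with the bounds of Arimoto \cite{arimoto} and of Chiang and Boyd \cite{chiang}. Hayashi \cite{hayashi} carried the non-iterative method over to classical-quantum channels. In the negative direction, Liang \cite{liang} showed that the optimal input has no algebraic solution in general, and recorded the existence of a closed form as an open problem. Boche et al.\ \cite{boche} showed that the optimal input is not a computable function of the channel. These obstructions leave room for what a user of bounds mostly needs: one formula that is close to the capacity of every channel, say within one bit.

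We show that there is no such formula in a class that contains the three bounds just named, and we find how close one can get. A formula in this class may be of any size and may use any special functions and any basis-independent matrix operations. It must be \emph{label-free}: an index runs over the whole alphabet, and symbols are never named or ordered by their labels. Its depth $d$ counts the nested sums and matrix operations. Among invertible positive $n\times n$ matrices, and in the ranges of $n$ and $d$ given in Section \ref{sec:main}, we construct pairs of channels on which all formulas of depth $d$ agree although the capacities differ. The difference is (1) of order $(\log n)/d$, which matches the error of the unrolled Blahut--Arimoto iteration, (2) at least $\epsilon^{O(d)}\log n$ for reliable channels whose diagonal entries and singular values are at least $1-\epsilon$, which is sharp up to the constant in the exponent, and (3) of order $d^{-2}$ for depths up to a fixed power of $n$. These are worst-case results for large alphabets, and the constants are not optimized.

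The method comes from the study of graph isomorphism. Cai, F\"urer and Immerman \cite{cfi} introduced twisted linear systems that counting cannot tell apart. Layered and expanding versions of them force many rounds of Weisfeiler--Leman refinement \cite{furer}, \cite{berkholz}, \cite{grohe}, and Atserias and Dawar \cite{atserias} used such systems to obtain gaps for NP-hard problems. Our treatment of matrix operations adapts the walk game of Lichter, Ponomarenko and Schweitzer \cite{lichter} and the trace arguments of Geerts \cite{geerts}. A convex problem raises a different difficulty, since enough rounds do determine its value (see \cite{chen} for linear programs). The new ingredient here is a channel whose capacity gap is as large as the Blahut--Arimoto rate permits. The nearest lower bounds in optimization are those for local algorithms for covering and packing problems \cite{kuhn}, and for first-order methods on functions that are smooth relative to entropy \cite{aguirre}. There the algorithm sees only a neighborhood or a list of oracle answers. Here it holds the whole channel matrix and may invert it.

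\section{Preliminaries}
\subsection{Capacity and the Blahut--Arimoto Iteration}
Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$. We write $\Id$ for the identity matrix, $\one$ for the all-one vector and $\F$ for the binary field. A channel matrix $A$ is row-stochastic, with rows $A_i$. Its mutual information at the input distribution $p$ is $I(p;A)$, and its capacity is $C(A)=\max_p I(p;A)$.

Let $\cA_n$ be the set of invertible $n\times n$ channel matrices with positive entries. For $0<\epsilon\le 1/4$, let
\[
\cA_n(\epsilon)=\{A\in\cA_n:\ \min_i A_{ii}\ge 1-\epsilon,\ \ \sigma_{\min}(A)\ge 1-\epsilon\},
\]
where $\sigma_{\min}$ is the smallest singular value. These matrices are strictly diagonally dominant, and their Gershgorin ratio $\min_i A_{ii}/(1-A_{ii})$ is at least $(1-\epsilon)/\epsilon$.

Suppose that $A=(1-\kappa)\Id+\kappa P$, where $P$ is a channel matrix and $0<\kappa\le1$. The $n\times 2n$ channel $\widehat A=[(1-\kappa)\Id,\ \kappa P]$ gives the receiver one more bit, namely which branch was used. Hence
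\begin{equation}\label{eq:genie}
I(p;\widehat A)=(1-\kappa)H(p)+\kappa I(p;P),\qquad 0\le C(\widehat A)-C(A)\le 1 .
\end{equation}

For a channel $W$ with $n$ inputs, the Blahut--Arimoto iteration starts from the uniform distribution $p_0$ and sets
\begin{equation}\label{eq:ba}
q_k=W^Tp_k,\qquad \lambda_k=\log\sum_i p_k(i)2^{D(W_i\|q_k)},\qquad p_{k+1}(i)=p_k(i)2^{D(W_i\|q_k)-\lambda_k}.
\end{equation}
Part (a) of the next lemma is Arimoto's estimate \cite{arimoto}. Part (b) is an instance of linear convergence under relative strong convexity \cite{lu}.

\begin{lemma}\label{lem:ba}
Let $k\ge1$. (a) We have $0\le C(W)-\lambda_{k-1}\le(\log n)/k$. (b) If $W=[(1-\kappa)\Id,\ \kappa P]$ as above, then $C(W)-\lambda_{k-1}\le\kappa^k\log n$.
\end{lemma}
\begin{proof} See Appendix \ref{app:ba}. \end{proof}

\subsection{Closed Form Expressions}
\begin{definition}
A map $\Psi$ from $r$-tuples of real $n\times n$ matrices to real $n\times n$ matrices is \emph{basis-free} if
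\[
\Psi(QM_1Q^T,\dots,QM_rQ^T)=Q\,\Psi(M_1,\dots,M_r)\,Q^T
\]
for every orthogonal $Q$. A real-valued map is basis-free if this substitution leaves its value unchanged.
\end{definition}

No continuity or computability is assumed. Products, transposes, inverses, pseudoinverses, matrix functions and spectral projections are basis-free. So are the trace, determinant, rank, eigenvalues and singular values. An operation is given the value zero where it is undefined.

\begin{definition}\label{def:cf}
Fix $n$. \emph{Expressions} in an $n\times n$ matrix $A$ and in index variables ranging over $[n]$ are generated by three rules.

(a) For index variables $i,j$, the entry $A_{ij}$ and the Kronecker symbol $\delta_{ij}$ are expressions of depth $0$. So are constants.

(b) If $F_1,\dots,F_r$ are expressions and $\varphi:\mathbf R^r\to\mathbf R$ is any function, then $\varphi(F_1,\dots,F_r)$ is an expression. Its depth is the largest depth of the $F_a$.

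(c) Let $F_1,\dots,F_r$ be expressions and let $k,l$ be two distinct index variables. Let $M_a$ be the matrix with $(k,l)$ entry $F_a$, all other variables being held fixed. If $\Psi$ is basis-free, then $\Psi(M_1,\dots,M_r)_{ij}$ is an expression, or $\Psi(M_1,\dots,M_r)$ when $\Psi$ is real-valued. This rule binds $k$ and $l$. The depth is one more than the largest depth of the $F_a$.

A (label-free) \emph{closed form} is an expression without free variables.
\end{definition}

The sum $\sum_kF(k)$ is the trace of the diagonal matrix $(\delta_{kl}F(k))$. The maximum, the median and every other symmetric function of $F(1),\dots,F(n)$ are functions of the spectrum of that matrix. Each of these operations therefore costs one unit of depth. The maps $\varphi$ and $\Psi$ may depend on $n$, and the size of an expression is unlimited. The quantity of interest is
\[
E(n,d)=\inf_{F}\ \sup_{A\in\cA_n}|F(A)-C(A)|,
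\]
where $F$ runs over closed forms of depth at most $d$. Replacing $\cA_n$ by $\cA_n(\epsilon)$ defines $E_\epsilon(n,d)$.

A \emph{word} in a tuple of matrices is a finite product of these matrices and their transposes, the empty word being $\Id$. The following lemma is a consequence of classical representation theory.

\begin{lemma}\label{lem:words}
Let $M^0$ and $M^1$ be $r$-tuples of real $n\times n$ matrices with $\tr w(M^0)=\tr w(M^1)$ for every word $w$, and let $\Psi$ be basis-free. If $\Psi$ is real-valued, then $\Psi(M^0)=\Psi(M^1)$. If $\Psi$ is matrix-valued, then a single linear combination $f$ of words satisfies both $\Psi(M^0)=f(M^0)$ and $\Psi(M^1)=f(M^1)$.
\end{lemma}
\begin{proof} See Appendix \ref{app:words}. \end{proof}

\subsection{Twin Channels}
\begin{definition}
A \emph{twin system} consists of finitely many \emph{blocks} $g$ and \emph{nodes} $u$, with the following data. Each block has a set $\Gamma(g)$ of exactly $s$ nodes, and every node lies in some $\Gamma(g)$. Blocks and nodes carry finite $\F$-vector spaces $X_g$ and $Y_u$. For $u\in\Gamma(g)$ there are two affine maps $f^0_{gu},f^1_{gu}:X_g\to Y_u$ with the same linear part.

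For $\theta\in\{0,1\}$, the channel $W^\theta$ has inputs $\cX=\{(g,x):x\in X_g\}$ and outputs $\cY=\{(u,y):y\in Y_u\}$. On input $(g,x)$ it draws $u$ uniformly from $\Gamma(g)$ and outputs $(u,f^\theta_{gu}(x))$.
\end{definition}

For a set $Z$ of blocks, put $\Gamma(Z)=\bigcup_{g\in Z}\Gamma(g)$ and define its overlap by $\ov(Z)=s|Z|-|\Gamma(Z)|$. For $a\in X_g$, put
\begin{equation}\label{eq:partial}
\partial_{gu}(a)=f^1_{gu}(x+a)-f^0_{gu}(x),
\end{equation}
which does not depend on $x$.

\begin{definition}
A twin system has \emph{height} $h$ if the following two conditions hold.

(T1) $\ov(Z)\le 2|Z|$ whenever $|Z|\le h$.

(T2) There are subspaces $Y_u^0\subseteq\dots\subseteq Y_u^h\subseteq Y_u$ with this property. Given a block $g$, an integer $0\le t<h$, a set $U\subseteq\Gamma(g)$ with $|U|\le24$ and vectors $z_u\in Y_u^t$ for $u\in U$, there is an $a\in X_g$ such that
\[
\partial_{gu}(a)=z_u\ \text{ for } u\in U,\qquad \partial_{gu}(a)\in Y_u^{t+1}\ \text{ for all } u\in\Gamma(g).
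\]
\end{definition}

To make the channels square, take integers $b\ge1$ and $n\ge|\cX|+b|\cY|$. Identify $[n]$ with the disjoint union of $\cX$, of $\cY\times[b]$, and of a set of \emph{spare} indices. Let $P^\theta$ be the following $n\times n$ channel. An input in $\cX$ is sent through $W^\theta$, and an independent uniform element of $[b]$ is appended to the output. Any other input produces a uniform element of $\cY\times[b]$. If $p$ is supported on $\cX$, then $I(p;P^\theta)=I(p;W^\theta)$.

\begin{lemma}\label{lem:twin}
Let $d\ge1$ and suppose that the twin system has height $4d$. For any real $\alpha_1,\alpha_2,\alpha_3$, every closed form of depth at most $d$ takes the same value on the two matrices
\[
A^\theta=\alpha_1\Id+\alpha_2P^\theta+\alpha_3\one\one^T,\qquad\theta=0,1 .
\]
\end{lemma}
\begin{proof} See Appendix \ref{app:twin}. \end{proof}

Two standard random constructions will supply (T1) and (T2).

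\begin{lemma}\label{lem:sparse}
Let $(S_\tau)$ be a family of $\Delta$ sets of size $s$, let $h\ge1$, and let $N\ge16\Delta s^2h^2$. There are permutations $\rho_{\tau\sigma}$ of $[N]$, for $\sigma\in S_\tau$, such that (T1) holds for the blocks $(\tau,v)$, $v\in[N]$, with
\[
\Gamma(\tau,v)=\{(\sigma,\rho_{\tau\sigma}(v)):\sigma\in S_\tau\}.
\]
\end{lemma}
\begin{proof} See Appendix \ref{app:sparse}. \end{proof}

We call $\tau$ the \emph{type} of the block $(\tau,v)$ and $\sigma$ the \emph{class} of the node $(\sigma,v)$. A node of class $\sigma$ lies in exactly one block of each type $\tau$ with $\sigma\in S_\tau$.

\begin{lemma}\label{lem:code}
Let $m\ge0$ and $K$ be integers, let $s$ be a positive even integer, and let $0<\eta\le1$. Suppose that $K\ge24(m+1+\log s)+1$ and $s\ge4(K+3)/\eta^2$. Then there are linear maps $L_\sigma:\F^K\to\F^m$ and $\ell_\sigma:\F^K\to\F$, for $\sigma\in[s]$, such that

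(a) for any $24$ or fewer values of $\sigma$, the pairs $(L_\sigma x,\ell_\sigma(x))$ can be prescribed arbitrarily by the choice of $x$;

(b) for every $x\ne0$, the averages of $(-1)^{\ell_\sigma(x)}$ over $\sigma\le s/2$ and over $\sigma>s/2$ both lie in $[-\eta,\eta]$.
\end{lemma}
\begin{proof} See Appendix \ref{app:code}. \end{proof}

\section{Main Results}\label{sec:main}
Throughout, $n_0$ is a sufficiently large absolute constant. We begin with general invertible positive matrices.

\begin{proposition}[Main Result 1]\label{prop:main}
If $n\ge n_0$ and $1\le d\le10^{-5}\log n/\log\log n$, then
\[
\frac{\log n}{5000\,d}\le E(n,d)\le\frac{2\log n}{d}.
\]
More precisely, there are $A^0,A^1\in\cA_n$ on which all closed forms of depth at most $d$ agree, while $C(A^0)-C(A^1)\ge(\log n)/(2500d)$. The upper bound holds for all $n$ and all $d\ge1$.
\end{proposition}

\begin{proof}
\emph{Upper bound.} Run (\ref{eq:ba}) with $W=A$ and unnormalized weights:
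\[
w_0(i)=1,\qquad q_k(j)=\frac{\sum_iw_k(i)A_{ij}}{\sum_iw_k(i)},\qquad w_{k+1}(i)=w_k(i)2^{D(A_i\|q_k)}.
\]
Then $w_k$ has depth at most $2k$, and $\lambda_{k-1}=\log(\sum_iw_k(i)/\sum_iw_{k-1}(i))$ has depth at most $2k+1$. For $d\ge3$, take $k=\lfloor(d-1)/2\rfloor\ge d/4$. By Lemma \ref{lem:ba}(a), the closed form $\lambda_{k-1}+(\log n)/(2k)$ has error at most $2(\log n)/d$. For $d\le2$, the constant $0$ suffices.

\emph{Idea of the lower bound.} An input carries $h$ hidden vectors $x_1,\dots,x_h$, and an output has $h+1$ parts. The first nonzero hidden vector makes one part of the output vanish with constant probability, which wastes a constant fraction of the bits in that part. Only inputs with all hidden vectors zero can avoid this loss. They do avoid it in $W^0$, but not in $W^1$.

Steps 1--3 keep some parameters free for use in Proposition \ref{prop:reliable}. They assume only that $n\ge n_0$, $d\ge1$, $h=4d$, $0<\kappa\le1$, and that $m_0,\dots,m_h$ are integers with
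\begin{equation}\label{eq:params}
m_t\ge2\log\log n,\qquad \mu:=\sum_{t=0}^hm_t\le\frac{\kappa\log n}{100}.
\end{equation}

\emph{Step 1: construction.} Put
\[
s=10\lceil\log n\rceil,\qquad \Delta=2^\mu,\qquad b=2^{51\mu},\qquad N=\Big\lfloor\frac{n}{2s\,2^{52\mu}}\Big\rfloor .
\]
Since $n$ is large, $m_t\ge\max\{13,\log s\}$ and $s\ge16(50m_t+3)$. Thus Lemma \ref{lem:code} applies with $m=m_t$, $K=50m_t$ and $\eta=1/2$. Call the resulting maps $L_{t,\sigma}$ and $\ell_{t,\sigma}$, for $1\le t\le h$.

Let $T=\F^{m_0}\times\dots\times\F^{m_h}$, so that $|T|=\Delta$. We have $N\ge n^{0.48}/(4s)$, $\Delta\le n^{0.01}$ and $h\le\log n$. Hence Lemma \ref{lem:sparse} applies with one type for each $J=(J_0,\dots,J_h)\in T$ and with $S_J=[s]$. This gives $N\Delta$ blocks and $sN$ nodes that satisfy (T1).

Set $Y_u=T$ and $X_g=\prod_{t=1}^h\F^{50m_t}$. Let $g$ have type $J$ and let $u\in\Gamma(g)$ have class $\sigma$. Define $f^\theta_{gu}(x_1,\dots,x_h)=(y_0,\dots,y_h)$ by
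\begin{equation}\label{eq:ladder}
\begin{aligned}
y_0&=\big(1+\ell_{1,\sigma}(x_1)\big)J_0,\\
y_t&=L_{t,\sigma}x_t+\big(1+\ell_{t+1,\sigma}(x_{t+1})\big)J_t\qquad(0<t<h),\\
y_h&=L_{h,\sigma}x_h+(1+\theta)J_h .
\end{aligned}
\end{equation}
These maps are affine in $x$, and their linear part does not depend on $\theta$. We have $|\cY|=sN\Delta$, $n/4\le b|\cY|\le n/2$ and $|\cX|\le Nb\le n/2$. So the $n\times n$ channels $P^0,P^1$ are defined.

At most $b$ inputs in $\cX$ can reach a given node, so they contribute at most $1$ to a column sum of $P^\theta$. The other inputs contribute at most $n/(b|\cY|)\le4$. The squared spectral norm is at most the product of the largest row sum and the largest column sum. Therefore
\begin{equation}\label{eq:norm}
\|P^\theta\|\le\sqrt5 .
\end{equation}

\emph{Step 2: the height is $h$.} It remains to check (T2). Let $Y_u^t=\{y:y_j=0\text{ for all }j<h-t\}$. By (\ref{eq:ladder}), the $j$th part of $\partial_{gu}(a)$ is
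\[
L_{j,\sigma}a_j+\ell_{j+1,\sigma}(a_{j+1})J_j\quad(j<h),\qquad L_{h,\sigma}a_h+J_h\quad(j=h),
\]
where the first term is absent for $j=0$. Let $t<h$, $U$ and $(z_u)$ be as in (T2). Put $a_j=0$ for $j<h-t$. For $j\ge h-t\ge1$, use Lemma \ref{lem:code}(a) to choose $a_j$ so that, for each $u\in U$ with class $\sigma$,
\[
\ell_{j,\sigma}(a_j)=0,\qquad L_{j,\sigma}a_j=\begin{cases}(z_u)_j,&j<h,\\ (z_u)_h+J_h,&j=h.\end{cases}
\]
Then $\partial_{gu}(a)=z_u$ on $U$. For every $u\in\Gamma(g)$ and $j<h-t-1$, the $j$th part of $\partial_{gu}(a)$ involves only parts of $a$ that are zero. Hence $\partial_{gu}(a)\in Y_u^{t+1}$.

\emph{Step 3: the gap.} Let $G^\theta$ be the maximum over $p$ of $(1-\kappa)H(p)+\kappa I(p;P^\theta)$. We claim that
\begin{equation}\label{eq:gap}
G^0-G^1\ge\min_{0\le t\le h}\Big[\frac{\kappa m_t}{4}-50(1-\kappa)\sum_{j>t}m_j\Big]-\log(h+2)-1 .
\end{equation}

For $\theta=0$, let $p$ be uniform on the $N\Delta$ inputs $(g,0)$. A block of type $J$ then outputs $y=J$, and each node lies in one block of each type. So the output of $W^0$ is uniform on $\cY$. Every row of $W^\theta$ has entropy $\log s$. Hence $H(p)=I(p;P^0)=\log(N\Delta)$, and $G^0\ge\log(N\Delta)$.

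For $\theta=1$, split $[n]$ into $h+2$ groups. For $0\le t<h$, group $t$ consists of the inputs with $x_1=\dots=x_t=0$ and $x_{t+1}\ne0$. Group $h$ consists of those with $x=0$. The last group is $[n]\setminus\cX$. Conditioning on the group lowers the input entropy and the mutual information by at most $\log(h+2)$ each. It therefore suffices to bound the objective when $p$ is supported on one group.

On group $t$ we have $H(p)\le\log(N\Delta)+50\sum_{j>t}m_j$. Moreover, $y_t=0$ with probability at least $1/4$. For $t<h$, this holds because Lemma \ref{lem:code}(b) gives $\ell_{t+1,\sigma}(x_{t+1})=1$ for at least a quarter of the $\sigma$. For $t=h$, it holds because $\theta=1$. The outputs with $y_t=0$ form a fraction $2^{-m_t}$ of $\cY$. Conditioning on whether $y_t=0$ bounds the output entropy of $W^1$ by $\log|\cY|-m_t/4+1$. Thus
\[
I(p;P^1)\le\log(N\Delta)-m_t/4+1 .
\]
On the last group all rows are equal, so the objective is at most $(1-\kappa)\log n\le\log n-100\mu$. This is less than $\log(N\Delta)-\mu$, because
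\[
\log(N\Delta)\ge\log n-51\mu-\log(4s)\ge\log n-53\mu .
\]
Since $\mu$ exceeds the minimum in (\ref{eq:gap}), the claim follows.

\emph{Step 4: choice of parameters.} Take $\kappa=1$ and $m_t=\lfloor(\log n)/(500d)\rfloor$ for every $t$. By hypothesis $(\log n)/d\ge10^5\log\log n$. So (\ref{eq:params}) holds, and (\ref{eq:gap}) gives
\[
C(P^0)-C(P^1)\ge\frac{\log n}{2000d}-\log\log n-2>\frac{\log n}{2500d}.
\]
Put
\begin{equation}\label{eq:perturb}
A^\theta=(1-2\xi)P^\theta+\xi\Id+\xi\one\one^T/n .
\end{equation}
The determinant of $A^\theta$ is a polynomial in $\xi$ that does not vanish at $\xi=1/2$. Hence $A^0,A^1\in\cA_n$ for all small $\xi>0$. Capacity is continuous, so the strict inequality survives for small $\xi$. By Step 2 and Lemma \ref{lem:twin}, a closed form of depth at most $d$ has the same value on $A^0$ and $A^1$. On one of them its error is at least half the gap.
\end{proof}

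The Gershgorin and singular value conditions of \cite{nguyen} require a Gershgorin ratio larger than $(n-1)^2$. The next result describes what remains when reliability is measured by a constant. The error then decays geometrically with the depth, but it is still proportional to $\log n$.

\begin{proposition}[Main Result 2]\label{prop:reliable}
Let $n\ge n_0$, $0<\epsilon\le1/4$ and $1\le d\le\log\log n/(80\log(1/\epsilon))$. Then
\[
\epsilon^{40d}\log n\le E_\epsilon(n,d)\le\epsilon^{\lfloor(d-1)/2\rfloor}\log n .
\]
For all $n$ and all $d\ge1$, some closed form of depth at most $d$ has error at most $\max\{1,\epsilon^{\lfloor(d-1)/2\rfloor}\log n\}$ on $\cA_n(\epsilon)$.
\end{proposition}

\begin{proof}
Let $k=\lfloor(d-1)/2\rfloor$. The last assertion is trivial for $k=0$, so let $k\ge1$. A matrix $A\in\cA_n(\epsilon)$ has the form $(1-\epsilon)\Id+\epsilon P$ for a channel matrix $P$. Run (\ref{eq:ba}) on $\widehat A=[(1-\epsilon)\Id,\ A-(1-\epsilon)\Id]$. The two halves of the output can be handled in parallel, so $\lambda_{k-1}$ is a closed form in $A$ of depth at most $2k+1\le d$. By Lemma \ref{lem:ba} and (\ref{eq:genie}), it differs from $C(A)$ by at most $\max\{1,\epsilon^k\log n\}$.

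Now let $d$ be in the stated range and put $\Lambda=\epsilon^{40d}\log n$. Then $\Lambda\ge\sqrt{\log n}$. In particular $\epsilon^k\log n\ge1$, which gives the upper bound. For the lower bound, use Steps 1--3 of the previous proof with $h=4d$ and
\[
\kappa=\frac\epsilon4,\qquad\beta=\Big\lceil\frac{800}{\kappa}\Big\rceil\le\epsilon^{-7},\qquad m=\Big\lfloor\frac{\kappa\log n}{200\beta^h}\Big\rfloor,\qquad m_t=m\beta^{h-t}.
\]
Then $\mu\le2m\beta^h\le\kappa(\log n)/100$. Since $\epsilon\le1/4$,
\[
\frac{\kappa m}{8}\ge\frac{\epsilon^{28d+2}\log n}{25600}-1\ge\epsilon^{28d+10}\log n-1\ge16\Lambda-1 .
\]
In particular $m\ge2\log\log n$, so (\ref{eq:params}) holds. Also $50\sum_{j>t}m_j\le100m_t/\beta\le\kappa m_t/8$ and $\log(h+2)\le\Lambda$. Hence (\ref{eq:gap}) gives $G^0-G^1\ge15\Lambda-2$.

Let $B^\theta=(1-\kappa)\Id+\kappa P^\theta$. By (\ref{eq:genie}) and (\ref{eq:norm}),
\[
C(B^0)-C(B^1)\ge15\Lambda-3>2\Lambda,\qquad B^\theta_{ii}>1-\epsilon,\qquad\sigma_{\min}(B^\theta)\ge1-(1+\sqrt5)\kappa>1-\epsilon .
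\]
These strict inequalities persist for $A^\theta=(1-\xi)B^\theta+\xi\one\one^T/n$ with small $\xi>0$. Thus $A^0,A^1\in\cA_n(\epsilon)$, and Lemma \ref{lem:twin} gives $E_\epsilon(n,d)\ge\Lambda$.
\end{proof}

In (\ref{eq:ladder}) every input carries all $h$ hidden vectors, which forces $h\le\log n$. Placing them in different inputs gives a smaller gap that stays hidden up to a much larger depth.

\begin{proposition}[Main Result 3]\label{prop:deep}
There is an absolute constant $c_0>0$ such that, for $1\le d\le c_0n^{1/60}$,
\[
E(n,d)\ge\frac1{2400\,d^2}.
\]
\end{proposition}

\begin{proof}
\emph{Construction.} Let $h=4d$ and $\eta=1/(4(h+2))$. Let $s$ be the least power of two such that $s\ge4(K+3)/\eta^2$, where $K=24\log s+25$. Then $s=O(h^2\log h)$. Take the forms $\ell_\sigma$ of Lemma \ref{lem:code} with $m=0$.

The node classes are the pairs $(t,\sigma)$ with $-1\le t\le h+1$ and $\sigma\in[s/2]$. We call $t$ the \emph{level}. The block types are $\tau=0,\dots,h+1$, and $S_\tau$ consists of all classes on levels $\tau-1$ and $\tau$. Lemma \ref{lem:sparse} with $N=16(h+2)s^2h^2$ gives (T1).

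Let $Y_u=\F$ on levels $0,\dots,h$, and $Y_u=\{0\}$ on levels $-1$ and $h+1$. Let $X_g=\{0\}$ for type $0$, and $X_g=\F^K$ for the other types. For $g$ of type $\tau$ and $u\in\Gamma(g)$ with $Y_u=\F$, put
\[
f^\theta_{gu}(x)=\begin{cases}
\ell_{s/2+\sigma}(x),&u\text{ of class }(\tau,\sigma),\\
\ell_\sigma(x)+1,&u\text{ of class }(\tau-1,\sigma),\ \tau\le h,\\
\ell_\sigma(x)+1+\theta,&u\text{ of class }(\tau-1,\sigma),\ \tau=h+1 .
\end{cases}
\]
Here $|\cY|=sN(h+2)$, and $|\cX|+|\cY|\le N(h+2)(2^K+s)=O(h^4s^{26})=O(d^{60})$. If $c_0$ is small enough, we can therefore form $P^0,P^1$ with $b=1$.

\emph{Height.} Let $Y_u^t=Y_u$ if $u$ has level at least $h-t$, and $Y_u^t=\{0\}$ otherwise. Consider (T2) for a block of type $\tau$. If $\tau<h-t$, all prescribed vectors are zero and $a=0$ works. If $\tau\ge h-t$, then $\tau\ge1$ and $Y_u^{t+1}=Y_u$ throughout $\Gamma(g)$, so Lemma \ref{lem:code}(a) supplies $a$. The system thus has height $h$.

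\emph{Gap.} Let $C_0=\log(|\cY|/s)\ge1$. In $W^0$, each output is reached from exactly one of the inputs $(g,0)$. The uniform distribution on these inputs gives $C(P^0)\ge C_0$.

Define $\psi:\cY\to[-1,1]$ to be $-1$ on level $-1$, $(-1)^y$ on levels $0,\dots,h$, and $0$ on level $h+1$. Its mean under the uniform distribution $\bar q$ on $\cY$ is $-1/(2(h+2))=-2\eta$. Its mean under each row of $W^1$ is at least $-\eta$. Indeed, for $x\ne0$ this follows from Lemma \ref{lem:code}(b). For $x=0$, the mean is $0$ if $\tau\le h$ and $1/2$ if $\tau=h+1$.

Let $p$ be any input distribution for $P^1$, let $\omega$ be its mass outside $\cX$, and let $q$ be the output distribution. Comparing the means of $\psi$ gives $\|q-\bar q\|_1\ge(1-\omega)\eta$. By Pinsker's inequality,
\[
I(p;P^1)=(1-\omega)C_0-D(q\|\bar q)\le(1-\omega)C_0-\frac{(1-\omega)^2\eta^2}{2}\le C_0-\frac{\eta^2}{2}.
\]
So $C(P^0)-C(P^1)\ge1/(32(4d+2)^2)>1/(1200d^2)$. The perturbation (\ref{eq:perturb}) and Lemma \ref{lem:twin} finish the proof as before.
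\end{proof}

\begin{corollary}\label{cor:fixed}
Fix $d\ge1$ and $0<\epsilon\le1/4$. For each $n$, let $F_n$ be a closed form of depth at most $d$. Then, for all large $n$, some $A\in\cA_n(\epsilon)$ has $|F_n(A)-C(A)|\ge\epsilon^{40d}\log n$.
\end{corollary}
\begin{proof}
For large $n$, the depth $d$ is in the range of Proposition \ref{prop:reliable}. One of the two matrices built in its proof has the required error.
\end{proof}

\begin{corollary}\label{cor:depth}
As $n\to\infty$, the least depth of a closed form with error at most one bit is $\Omega(\log n/\log\log n)$ and $O(\log n)$ on $\cA_n$. On $\cA_n(\epsilon)$, for fixed $0<\epsilon\le1/4$, it is $\Theta(\log\log n)$. A closed form that is exact on $\cA_n$ has depth $\Omega(n^{1/60})$.
\end{corollary}
\begin{proof}
At the largest admissible $d$, the lower bounds in Propositions \ref{prop:main} and \ref{prop:reliable} exceed $1$, and that in Proposition \ref{prop:deep} is positive. The upper bounds on the depth come from the closed forms constructed in the first two propositions.
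\end{proof}

\section{Examples}
\subsection{Example 1: Known Upper Bounds}
The three bounds compared in \cite{nguyen} can be written as
\[
\log\sum_j2^{-\sum_i(A^{-1})_{ji}H(A_i)},\qquad
\log n+\max_i\sum_jA_{ij}\log\frac{A_{ij}}{\sum_kA_{kj}},\qquad
\log\sum_j\max_iA_{ij}.
\]
Their depths are at most $3$, $3$ and $2$. The Gershgorin ratio, the largest row entropy, and every eigenvalue and singular value have depth at most $2$. By rule (b), any function of all these quantities has depth at most $3$, whatever case distinctions it makes. By Proposition \ref{prop:main}, for large $n$ it misses the capacity of some channel by a constant multiple of $\log n$.

The rate in Proposition \ref{prop:main} is also the best one for one-sided bounds. Indeed, $\lambda_{k-1}$ is a lower bound, $\lambda_{k-1}+(\log n)/k$ is an upper bound, and each is within $(\log n)/k$ of the capacity.

\subsection{Example 2: Reliable Channels}
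Consider the channels that deliver every symbol correctly with probability at least $0.99$ and whose singular values are all at least $0.99$. By Proposition \ref{prop:reliable}, a closed form of depth $5$ gives their capacity to within $\max\{1,10^{-4}\log n\}$ bits. By Corollary \ref{cor:fixed}, no closed form of fixed depth removes the term proportional to $\log n$. Thus thresholds on the Gershgorin ratio and on $\sigma_{\min}$ that guarantee exactness of a fixed closed form cannot both be independent of $n$, as long as the threshold on $\sigma_{\min}$ is below $1$.

\subsection{Example 3: Iterative Methods}
Suppose that a deterministic algorithm has an initialization, an update rule and an output rule that are expressions of bounded depth in $A$ and in the current iterates. After $k$ steps its output is a closed form of depth $O(k)$. This covers the Blahut--Arimoto iteration with enlarged step sizes \cite{matz}, started from the uniform input. It also covers Newton and interior-point iterations with label-free starting points and step rules, since solving a linear system costs only bounded depth. Every such method has worst-case error $\Omega((\log n)/k)$ for $k$ up to a constant times $\log n/\log\log n$. Its worst-case error is $\Omega(k^{-2})$ for $k$ up to a constant times $n^{1/60}$.

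\subsection{Example 4: Labels and Generic Channels}
Some restriction on labels is unavoidable when arbitrary functions are allowed. If rule (b) could be applied to the named entries $A_{11},\dots,A_{nn}$, the capacity itself would have depth $0$. Our results say nothing about procedures that break ties by label or at random.

The worst case cannot be replaced by a generic case either. If the row entropies of $A$ are distinct, the diagonal matrix of these entropies determines the standard basis up to order and signs. A basis-free map of that matrix and $A$ can then return $C(A)$. Hard channels for the whole class of Definition \ref{def:cf} must therefore contain ties. If a particular closed form is continuous at our two channels, its error does persist on an open set.

\section{Conclusion}
For label-free closed forms and large invertible positive channel matrices, we have found the best worst-case accuracy up to a constant factor, at every depth up to order $\log n/\log\log n$. In this range, inverses, singular values and special functions improve on the unrolled Blahut--Arimoto iteration by at most a constant factor. Fixed depth leaves an error of order $\log n$ even for well-conditioned, diagonally dominant channels. We have not closed the factor $\log\log n$ in Corollary \ref{cor:depth}, and we do not prove an upper bound that matches Proposition \ref{prop:deep}.

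\appendix

\subsection{Proof of Lemma \ref{lem:ba}}\label{app:ba}
For an input distribution $p$ with output $q=W^Tp$, we have $\sum_ip(i)D(W_i\|q_k)=I(p;W)+D(q\|q_k)$. Together with (\ref{eq:ba}), this gives
\[
I(p;W)-\lambda_k=D(p\|p_k)-D(p\|p_{k+1})-D(q\|q_k).
\]
Taking $p=p_k$ shows that $I(p_k;W)\le\lambda_k$. Taking $p=p_{k+1}$ and using data processing shows that $\lambda_k\le I(p_{k+1};W)$. So $\lambda_k$ is nondecreasing and at most $C(W)$. Now take an optimal input $p^*$, with output $q^*$. Summing the identity over the first $k$ steps and using $D(p^*\|p_0)\le\log n$ proves (a).

In case (b) we have $D(q^*\|q_k)\ge(1-\kappa)D(p^*\|p_k)$, so
\[
\big(C(W)-\lambda_k\big)+D(p^*\|p_{k+1})\le\kappa D(p^*\|p_k).
\]
Both terms on the left are nonnegative, and (b) follows by induction.

\subsection{Proof of Lemma \ref{lem:words}}\label{app:words}
Each tuple, together with its transposes, defines a representation on $\mathbf R^n$ of the free algebra on $2r$ generators. It is semisimple, because the orthogonal complement of an invariant subspace is invariant. We use two facts about finite-dimensional semisimple representations over $\mathbf R$ \cite[Ch.~XVII, \S3]{lang}. Two of them with equal traces are isomorphic, and the image of the algebra in such a representation equals its own double commutant.

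The first fact gives an invertible $V$ with $VM_a^0=M_a^1V$ and $V(M_a^0)^T=(M_a^1)^TV$ for all $a$. Hence $V^TV$ commutes with every $M_a^0$. The orthogonal matrix $Q=V(V^TV)^{-1/2}$ therefore satisfies $M_a^1=QM_a^0Q^T$. This settles the real-valued case.

Let $\mathcal B$ be the span of the words in $M^0$. Its commutant $\mathcal B'$ is closed under transposition. Since $\Psi$ is basis-free, $\Psi(M^0)$ commutes with every orthogonal matrix in $\mathcal B'$. A symmetric element of $\mathcal B'$ is a combination of spectral projections $\Pi\in\mathcal B'$, and $\Id-2\Pi$ is orthogonal. A skew-symmetric $S\in\mathcal B'$ is the derivative at $t=0$ of the orthogonal matrices $e^{tS}\in\mathcal B'$. Thus $\Psi(M^0)$ commutes with all of $\mathcal B'$, and by the second fact it lies in $\mathcal B$. Write $\Psi(M^0)=f(M^0)$. Then $\Psi(M^1)=Qf(M^0)Q^T=f(M^1)$.

\subsection{Proof of Lemma \ref{lem:twin}}\label{app:twin}
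Let $h=4d$ and $\Phi(Z)=4|Z|-\ov(Z)$. This potential and the closure below are modeled on Hrushovski's predimension \cite{hrushovski}. Adding a block $g\notin Z$ raises $\ov(Z)$ by $|\Gamma(g)\cap\Gamma(Z)|$. So $\ov$ is nondecreasing, and
\begin{equation}\label{eq:add}
\Phi(Z\cup\{g\})=\Phi(Z)+4-|\Gamma(g)\cap\Gamma(Z)| .
\end{equation}
By (T1), $\Phi(Z)\ge2|Z|$ whenever $|Z|\le h$. Call $Z$ \emph{closed} if $|Z|\le h$ and $\Phi(Z')\ge\Phi(Z)$ for all $Z'\supseteq Z$ with $|Z'|\le h$. The empty set is closed.

A \emph{shift} $\pi$ on a set $Z$ with $|Z|\le h$ consists of vectors $a_g\in X_g$ for $g\in Z$, and $z_u\in Y_u^{|Z|}$ for $u\in\Gamma(Z)$, such that $\partial_{gu}(a_g)=z_u$ whenever $g\in Z$ and $u\in\Gamma(g)$. It acts on indices by
\[
(g,x)\mapsto(g,x+a_g)\quad(g\in Z),\qquad(u,y,c)\mapsto(u,y+z_u,c)\quad(u\in\Gamma(Z)),
\]
and it fixes the spare indices. We say that it \emph{covers} the indices on which this action is defined. By (\ref{eq:partial}) and the definition of $P^\theta$, covered indices $i,j$ satisfy
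\begin{equation}\label{eq:atoms}
A^0_{ij}=A^1_{\pi(i)\pi(j)},\qquad\delta_{ij}=\delta_{\pi(i)\pi(j)} .
\end{equation}
For $0\le e\le d$, a \emph{position of stage $e$} is a shift on a set $Z$ that has $\Phi(Z)\le8e$ and is obtained from a closed set by adding at most two blocks. The empty shift is a position of stage $0$.

\emph{Claim 1. A position of stage $e<d$ extends to a shift on a closed set $\bar Z$ with $\Phi(\bar Z)\le8e$ and $|\bar Z|\le h-4$.}

Let the position be on $Z$, and let $Z_0\subseteq Z$ be closed with $|Z\setminus Z_0|\le2$. Choose $\bar Z$ to minimize $\Phi$ among the supersets of $Z$ of size at most $h$. Then $\bar Z$ is closed, $\Phi(\bar Z)\le8e$, and $|\bar Z|\le4e\le h-4$.

We show by induction on $|Z'|$ that the shift extends to every $Z'$ with $Z\subseteq Z'\subseteq\bar Z$. Suppose that $V=Z'\setminus Z$ is nonempty. Since $Z_0$ is closed,
\[
\ov(Z')-\ov(Z)\le\ov(Z')-\ov(Z_0)\le4(|V|+2)\le12|V| .
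\]
Count the pairs $(g,u)$ with $g\in V$ and $u\in\Gamma(g)\cap\Gamma(Z'\setminus\{g\})$. Suppose that a node $u$ lies in exactly $k\ge1$ blocks of $V$. If $u\in\Gamma(Z)$, it gives $k$ pairs and contributes $k$ to $\ov(Z')-\ov(Z)$. Otherwise it gives at most $2(k-1)$ pairs and contributes $k-1$. So there are at most $24|V|$ pairs, and some $g\in V$ shares at most $24$ nodes with $Z'\setminus\{g\}$. Extend the shift to $Z'\setminus\{g\}$ by induction. Then extend it to $g$ by (T2) with $t=|Z'|-1$. This proves Claim 1.

\emph{Claim 2. Let $\pi$ be a position of stage $e<d$ and let $R\ge1$. There is a permutation $(k_1,\dots,k_R)\mapsto(k_1',\dots,k_R')$ of $[n]^R$ with the following property. For each sequence and each place $\nu$ modulo $R$, some position of stage $e+1$ extends $\pi$ and sends $k_\nu,k_{\nu+1}$ to $k'_\nu,k'_{\nu+1}$.}

Extend $\pi$ to $\bar Z$ by Claim 1. The \emph{site} of an index is its block or its node; a spare index is its own site. We define the permutation separately for each sequence of sites. Call a place $\nu$ \emph{new} if the indices at its site are not covered by the shift on $\bar Z$. For each new place, choose a block $g_\nu\notin\bar Z$ that is the site or contains it. A \emph{run} is a maximal cyclic interval of new places with the same block.

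Consider a run with block $g$. At most two other runs are directly adjacent to it, and their blocks differ from $g$. Let $U$ consist of the nodes that $g$ shares with these blocks or with $\bar Z$. By closedness and (\ref{eq:add}), $g$ shares at most $4$ nodes with $\bar Z$. By (T1), it shares at most $4$ nodes with any other block. Hence $|U|\le12$. Prescribe the existing vector $z_u$ on $U\cap\Gamma(\bar Z)$, and the vector $0$ on the rest of $U$. Apply (T2) with $t=|\bar Z|$, and assign the resulting vector in $X_g$ to every place of the run.

Now take two consecutive places. For each of them that is new, add its block and its assigned vector to the shift on $\bar Z$. The result is a shift: each added block agrees with $\bar Z$, and two different added blocks both give $0$ at their common nodes outside $\Gamma(\bar Z)$. By (\ref{eq:add}), it is a position of stage $e+1$. The positions for $(\nu-1,\nu)$ and for $(\nu,\nu+1)$ translate $k_\nu$ by the same vector, and we let $k'_\nu$ be the result. The translations depend only on the sequence of sites, so they permute the sequences that have those sites. This proves Claim 2.

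\emph{Claim 3. Let $\pi$ be a position of stage $e$, let $F$ be an expression of depth at most $d-e$, and let the values $\mathbf i$ of its free variables be covered by $\pi$. Then $F(A^0;\mathbf i)=F(A^1;\pi(\mathbf i))$.}

We use induction on the construction of $F$, for all $e$ and $\pi$ at once. Rule (a) follows from (\ref{eq:atoms}), and rule (b) is immediate. For rule (c) we have $e<d$, and the $F_a$ have depth at most $d-e-1$. Let $M^0$ be the tuple of matrices formed from $A^0$ and $\mathbf i$, and let $M^1$ be the tuple formed from $A^1$ and $\pi(\mathbf i)$.

Take a word $w$ of length $R\ge1$ and write $w(M^\theta)=B_1^\theta\cdots B_R^\theta$. By Claim 2 and the induction hypothesis,
\[
\tr w(M^0)=\sum_{k\in[n]^R}\prod_{\nu=1}^R(B_\nu^0)_{k_\nu k_{\nu+1}}=\sum_{k\in[n]^R}\prod_{\nu=1}^R(B_\nu^1)_{k'_\nu k'_{\nu+1}}=\tr w(M^1).
\]
Next let $i,j$ be covered by $\pi$, and use Claim 2 for length $R+1$. Its permutation sends the sequences from $i$ to $j$ into the sequences from $\pi(i)$ to $\pi(j)$. It is onto these, since the two sets have the same size. The same computation gives
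\[
w(M^0)_{ij}=w(M^1)_{\pi(i)\pi(j)} .
\]
Both identities also hold for the empty word. Lemma \ref{lem:words} now gives Claim 3 for $F$.

The lemma is Claim 3 for the empty shift.

\subsection{Proof of Lemma \ref{lem:sparse}}\label{app:sparse}
Choose the permutations independently and uniformly. Fix a set $Z$ of $z$ blocks, where $1\le z\le h$, and reveal the $sz$ nodes of these blocks one at a time. Then $\ov(Z)$ is the number of steps that repeat an earlier node. At each step the revealed value is uniform on at least $N-z\ge N/2$ possibilities, of which at most $z$ are repeats. Hence
\[
\Pr[\ov(Z)\ge2z]\le\binom{sz}{2z}\Big(\frac{2h}{N}\Big)^{2z}\le\Big(\frac{\mathrm{e}\,sh}{N}\Big)^{2z},
\]
where $\mathrm e$ is the base of natural logarithms. There are at most $(\Delta N)^z$ such sets. So (T1) fails with probability at most
\[
\sum_{z\ge1}\Big(\frac{\mathrm e^2\Delta s^2h^2}{N}\Big)^z\le\sum_{z\ge1}\Big(\frac{\mathrm e^2}{16}\Big)^z<1 .
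\]

\subsection{Proof of Lemma \ref{lem:code}}\label{app:code}
Choose all the maps independently and uniformly. A uniform linear map $\F^K\to\F^M$ fails to be onto with probability at most $2^{M-K}$, by a union bound over the nonzero linear forms on $\F^M$. The hypotheses imply $s\ge24$, so it suffices to check (a) for sets of exactly $24$ values. Thus (a) fails with probability at most $s^{24}2^{24(m+1)-K}\le1/2$.

For fixed $x\ne0$, the signs $(-1)^{\ell_\sigma(x)}$ are independent and uniform. By Hoeffding's inequality, (b) fails with probability at most
\[
2^K\cdot4\exp(-s\eta^2/4)\le2^{K+2}\exp(-K-3)<1/2 .
\]
Some choice therefore satisfies both (a) and (b).

\end{document}
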